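# An additive approximation scheme for yard crane scheduling with arbitrary order flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galle, Barnhart and Jaillet combined request sequencing, crane routing and container placement in one model, in which every truck has its own window of admissible positions in the service order. They solve it by integer programming and local search. This paper approximates the model in polynomial time for arbitrary windows. We assume a bounded stack height, the restricted relocation rule, enough free slots on stacks without retrievals, and common delivery points for retrievals from one stack. For every fixed $\varepsilon>0$, we compute a plan that respects every window and costs at most $\mathrm{OPT}+\varepsilon N\Delta$. Here $N$ is the number of trucks, and $\Delta$ is the largest of the trip times, the pick-up times and the relocation weight. This is a polynomial-time approximation scheme when $\Delta$ is at most a fixed multiple of the handling time. The main step is a general sequencing theorem. For unit jobs with boundedly many types and arbitrary windows, boundedly many local statistics of any feasible order can be reproduced within $\varepsilon N$. In that general problem, an error below $N^{1-c}$ is NP-hard to achieve.

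**Keywords.** Combinatorial optimization; OR in maritime industry; Yard Crane Scheduling Problem; Constrained position shifting; Approximation scheme

## 1 Introduction

A yard crane stores the containers that trucks bring, retrieves those they ask for, and relocates whatever lies above a requested container. Serving trucks out of arrival order shortens its route. However, drivers accept only limited overtaking, and the limit differs between trucks.

Galle, Barnhart and Jaillet (2018) captured this by giving each truck a window of positions. Their model jointly chooses the order, the transfer points and the destination of every container. They show that placement reduces to a linear program once the order and pick-up points are fixed and the relocation weight is large enough. The order itself is left to integer programming or local search, and they ask for better methods.

This paper gives a polynomial-time algorithm with an additive guarantee for all of these decisions together. The stack height is fixed and Assumptions (A1)–(A3) below hold, but the windows are arbitrary and are never relaxed.

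The obstacle is that every position must be filled and every window met. Inserting one misplaced truck can displace a constant fraction of the others, so rounding a relaxation and patching it does not suffice. We prove that such cascades have one cause: many small groups of positions that exchange few trucks with the rest. A group may consist of two distant intervals. These groups can be optimized exactly by dynamic programming, and everything else can be rounded.

Section 2 describes the problem and states the main theorem. Section 3 reviews earlier work. Section 4 develops the sequencing theorem, Section 5 presents the algorithm, and Section 6 concludes. The proofs are in Appendix B.

## 2 Problem description

We use the model of Galle et al. (2018).

### 2.1 Problem geometry

One crane serves a block of $X\times Y$ stacks, each holding at most $Z$ containers. The input/output (I/O) points may be in any configuration. A trip with displacement $(x,y)$ takes time $\max\{|x|/v^x,|y|/v^y\}$. The speeds are part of the input and may differ between loaded and empty trips.

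Picking up or setting down a container at tier $z$ takes
$$t^{(H)}(z)=2(Z+1-z)/v^z+t^h,$$
where $t^h$ is the handling time. An I/O point counts as tier 1.

### 2.2 Requests

There are $N$ storage and retrieval requests. Request $n$ must take a position in $[n-\delta_n^-,\,n+\delta_n^+]$, where relocations do not count as positions.

Let $\mathcal S_R$ be the set of stacks containing a requested container. Retrievals from one stack are served from the top down. Each container moves at most once, so a stack in $\mathcal S_R$ receives nothing before its last retrieval. Subject to this rule, a stored or relocated container may go to any stack with room.

We consider feasible instances and make three assumptions.

- **(A1)** The relocations needed for a retrieval are performed immediately before it.
- **(A2)** Each request has a nonempty set of allowed I/O points. Retrievals from the same stack have the same set.
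- **(A3)** The stacks outside $\mathcal S_R$ have room for all stored and relocated containers.

Assumption (A1) is the restricted rule, used in all experiments of Galle et al. (2018). Their standard setting allows every I/O point, which satisfies (A2). Assumption (A3) makes precise their premise that such stacks are always available.

### 2.3 Objective function

A *plan* specifies the order, the I/O points and all destinations. Its cost is the total crane time plus $\gamma\sum_s\alpha_{z_s^f}$. Here $z_s^f$ is the final height of stack $s$, and $\alpha_z=z-\sum_{i\le z}1/i$.

Let $\Delta$ be the largest of $\gamma$, $t^{(H)}(1)$ and the times of all possible trips.

**Theorem 1.** *Fix $Z$ and $\varepsilon>0$. Under (A1)–(A3), a deterministic polynomial-time algorithm finds a feasible plan of cost at most $\mathrm{OPT}+\varepsilon N\Delta$, for arbitrary flexibilities $(\delta_n^-,\delta_n^+)$.*

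Since $\mathrm{OPT}\ge 2Nt^h$, this gives a polynomial-time approximation scheme on instances with $\Delta\le\rho t^h$, for any fixed $\rho$. This condition compares travel with handling and does not bound the number of stacks. The simulated block of Galle et al. (2018) satisfies it with $\rho=8$ at their best weight, $\gamma=50$.

## 3 Literature review and contributions

### 3.1 Yard crane scheduling

Gharehgozli et al. (2014) show that sequencing storage and retrieval requests is NP-hard when I/O points are prescribed. Polynomial algorithms exist for a straddle carrier layout (Vis and Roodbergen, 2009) and for two I/O points (Gharehgozli et al., 2017). None of these models has relocations or position windows.

Yuan and Tang (2017) include relocations in a two-tier warehouse, and Borjian et al. (2015) allow limited reordering within a bay. We know of no published approximation scheme for the integrated model.

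### 3.2 Sequencing with limited reordering

The closest work concerns constrained position shifting. Psaraftis (1980) gives a polynomial algorithm for a fixed number of job types and a common maximum shift. The dynamic programs of Balas (1999) and Balakrishnan and Chandran (2010) allow any number of types, but are exponential in the shift. With unboundedly many types, changeover scheduling with deadlines is NP-hard (Bruno and Downey, 1978).

The sorting buffer problem is a case of one-sided windows. It is NP-hard, but polynomial for a fixed number of types (Chan et al., 2012). Barman et al. (2012) approximate it on trees by enlarging the buffer. Such relaxations are not harmless: changing the buffer by a constant factor can change the optimum by a logarithmic factor (Bienkowski et al., 2016).

The polynomial algorithms for few types serve the jobs of each type in a fixed order. That property fails once windows can be nested.

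### 3.3 Contributions to the literature

1. Theorem 1 approximates sequencing, routing and placement together, for arbitrary windows. It does not need the convexity condition (A) of Galle et al. (2018).
2. Theorem 2 gives an additive scheme for sequencing boundedly many job types under arbitrary windows. Proposition 1 shows that its error cannot be improved polynomially.
3. Lemma 3 shows that a nearly feasible sequence either has a cheap exact repair or reveals many small, nearly self-contained groups of positions.

We borrow the deadline-splitting argument of Baptiste (2006), the prefix rounding of Bárány and Grinberg (1981), and the extreme-point counting of Lenstra et al. (1990). The outer loop is in the spirit of the weak regularity algorithm of Frieze and Kannan (1999).

## 4 Sequencing under position windows

### 4.1 Formulation

There are $N$ jobs and $N$ positions. Job $j$ has a window $W_j=[a_j,b_j]$ and a *letter* $\tau_j\in\{1,\dots,q\}$. An *order* assigns the jobs bijectively to positions in their windows. We assume that an order exists.

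A *segment* is a set of $k$ consecutive positions. Each segment $C$ has a function $\varphi_C$ from words of length $k$ to $\{0,1\}^d$. The statistic $\Phi(\pi)$ is the sum of these functions, evaluated on the letters placed by the order $\pi$.

The jobs are partitioned into *chains* of at most $p$ jobs, along which $a_j$ and $b_j$ are nondecreasing. The positions are partitioned into at most $h$ intervals, called *epochs*. Two jobs of a chain form an *inversion* if the earlier one in the chain is served in a later epoch.

**Theorem 2.** *Fix $q,k,d,p,h$ and $\xi>0$. A deterministic polynomial-time algorithm outputs a list of orders with the following property. For every order $O$ without inversions, some listed order $\pi$ satisfies $\|\Phi(\pi)-\Phi(O)\|_\infty\le\xi N$ and has inversions in at most $\xi N$ chains.*

For example, take trivial chains and let $\Phi$ count consecutive pairs of letters. We obtain an additive scheme for arbitrary changeover costs between boundedly many types.

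**Proposition 1.** *Let $q=4$, $k=6$, $d=p=h=1$, and fix $c\in(0,1)$. It is NP-hard to distinguish $\min\Phi=0$ from $\min\Phi\ge N^{1-c}$.*

### 4.2 Exact treatment of thin sets

The *slack* of an interval $I$ is
$$\sigma(I)=|I|-|\{j:W_j\subseteq I\}|.$$
In every order, exactly $\sigma(I)$ positions of $I$ hold jobs whose windows are not contained in $I$. We call them the *guest positions* of $I$.

Let $\mathcal F$ be a laminar family of intervals containing $[1,N]$, with all slacks at most $B$. We use the following terms.

- The *weight* of $\mathcal F$ is $\omega=\sum_{I\in\mathcal F}(1+\sigma(I))$.
- The *own set* $I^\circ$ is $I$ minus its children.
- The *owner* of a job is the smallest member containing its window.
- For a threshold $L$, a member is *thin* if $|I^\circ|\le L$, and *thick* otherwise.

Given an order, a segment is *internal* to $I$ if it lies in $I^\circ$ and contains no guest position of $I$. Let $\Phi_{\rm thin}$ and $\Phi_{\rm thick}$ sum over the segments internal to thin and thick members. Any other segment crosses an end of a member or contains a guest position. Hence, coordinatewise,
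$$0\le\Phi-\Phi_{\rm thin}-\Phi_{\rm thick}\le 2k\omega. \tag{1}$$

An order is *tidy* if, for each thin $I$, there is no inversion among the jobs owned by $I$ and served in $I^\circ$.

**Lemma 1.** *For fixed $B$ and $L$, one can compute in polynomial time all values of $\Phi_{\rm thin}$ over tidy orders, together with a tidy order attaining each value.*

### 4.3 Rounding on thick sets

Fix an order $A$. For thick $I$, let $R_I$ be the set of positions at which $A$ serves jobs owned by $I$. The *residual instance* of $I$ has these jobs, the positions $R_I$ in their natural order, and the windows $W_j\cap R_I$. Reordering the residual instances preserves all guest positions, the value of $\Phi_{\rm thin}$, and tidiness.

A *subchain* consists of the jobs of one chain that have the same thick owner. A *proposal* gives a letter $\chi(t)$ to each residual position, and a nonempty subinterval $W'_j$ to each residual window. Job $j$ *fits* at $t$ if $t\in W'_j$ and $\chi(t)=\tau_j$.

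For a letter $c$ and an interval $G$ of a residual instance, define the violation of Hall's condition by
$$v_c(G)=|\{j:\tau_j=c,\ W'_j\subseteq G\}|-|\{t\in G:\chi(t)=c\}|.$$
We evaluate $\Phi_{\rm thick}(\chi)$ on the segments that are internal for $A$.

**Lemma 2.** *For $B\ge1$ and $\lambda\in(0,1)$, there are constants $D\ge 3B$ and $L^*$ with the following property. Suppose that $L\ge L^*$, $\omega\le\lambda N$ and $N\ge D/\lambda$. Given $A$, one can compute in polynomial time a list of proposals, each satisfying:*

*(a) $v_c(G)\le D$ for all $c$ and $G$;*

*(b) some matching of jobs to positions where they fit misses at most $11\lambda N$ jobs;*

*(c) in all but $\lambda N$ subchains, each $W'_j$ lies in one epoch, and these epochs are nondecreasing along the subchain.*

*For every order $O$ without inversions, some listed proposal satisfies $\|\Phi_{\rm thick}(\chi)-\Phi_{\rm thick}(O)\|_\infty\le6k\lambda N$.*

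### 4.4 Repair or refinement

A proposal need not be realizable, and its few missed jobs may be expensive to insert. The next lemma identifies when this happens. Intervals, sizes and slacks in it refer to one residual instance.

Fix $\theta,\eta\in(0,1)$ and integers $T\ge qD/\theta$ and $S\ge T/(\theta\eta)$. We use two kinds of *pieces*.

- A piece of the first kind is an interval $K$ with $|K|<S$ and $1+\sigma(K)\le\eta|K|$.
- A piece of the second kind is a difference $K\setminus K'$ of nested intervals, with $|K'|\ge S$, $\sigma(K),\sigma(K')<T$, and $T/\eta\le|K\setminus K'|\le S$.

**Lemma 3.** *Consider a residual instance with $n$ positions and a proposal satisfying (a). Suppose that some fitting matching misses $\mu$ jobs. One can compute in polynomial time an order and, for $i=1,2$, disjoint pieces of kind $i$ with total size $M_i$, such that at most*
$$M_1+M_2+10\theta n+\frac{2\mu}{\theta\eta}$$
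*jobs do not fit. The intervals defining the pieces form a laminar family whose disjoint members are never adjacent.*

*Sketch of the proof.* We repair by a minimum-cost matching. The level sets of its dual prices form a laminar family. Members with large own sets contribute little, because each Hall violation is bounded. Almost all the remaining cost is covered by pieces.

**Lemma 4.** *Suppose that the pieces of one kind given by Lemma 3 have total size $M$ over all residual instances. One can compute in polynomial time a laminar family $\mathcal F'\supseteq\mathcal F$ with slacks at most $S+3B$ and weight at most $3\omega+8\eta N$. Thin own sets are unchanged. At least $(M-\omega)/16$ positions of thick own sets now lie in own sets of size at most $S+B$.*

## 5 Approximation scheme

### 5.1 Choosing the order

Appendix A lists the parameters of each round. If $N$ is below the constant threshold given there, we list all orders.

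**Algorithm 1.** Start with $\mathcal F=\{[1,N]\}$ and repeat the following round.

1. Compute the tidy orders of Lemma 1.
2. For each such order, compute the proposals of Lemma 2.
3. For each proposal, apply Lemma 3 to every residual instance and record the resulting order.
4. If some proposal yields pieces of one kind with total size above $\theta N$, refine $\mathcal F$ by Lemma 4 and start a new round. Otherwise, output the recorded orders.

Each refinement makes a fixed fraction of the positions thin, so the number of rounds is bounded.

### 5.2 Choosing the crane plan

We group nearby locations into boundedly many cells, so that requests have boundedly many letters. Retrievals from one stack form a chain. Epochs record when each stack becomes available for new containers.

Theorem 2 then provides an order with almost the same local patterns as an optimal plan. We enumerate a table of constant dimension describing the decisions of that plan, and copy these decisions onto our order. Assumption (A3) accommodates the few placements that cannot be copied.

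## 6 Conclusion

For bounded stack height and under (A1)–(A3), arbitrary individual flexibilities do not prevent near-optimal yard crane scheduling in polynomial time, up to an additive error $\varepsilon N\Delta$.

The exponent of the running time is very large, so the algorithm is not meant for real-time use. We prove no multiplicative guarantee when $\Delta/t^h$ is unbounded, and we do not treat unrestricted relocations. Both cases remain open here, as does the existence of a scheme whose exponent is independent of $\varepsilon$.

## A Parameter summary

Assume $\xi\le1$. Set $\theta=\xi/(22k)$, $r=\lceil32/\theta\rceil$, $B_0=1$ and $L_{-1}=0$. Define
$$\lambda_i=\theta(\theta^2/99)^{r+1-i},\qquad \eta_i=11\lambda_i/\theta^2=\lambda_{i+1}/9 .$$
For round $i=0,\dots,r$, let $D_i$ and $L_i^*$ be the constants of Lemma 2 for $(B_i,\lambda_i)$. Then set
$$L_i=\max\{L_{i-1},B_i,L_i^*\},\quad T_i=\lceil qD_i/\theta\rceil,\quad S_i=\lceil T_i/(\theta\eta_i)\rceil,\quad B_{i+1}=S_i+3B_i .$$
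Algorithm 1 is run when $N\ge\max_iD_i/\lambda_i$.

## B Technical Proofs

For an interval $G$ of $R_I$, let $G^+$ be the largest interval of $I$ whose intersection with $R_I$ is $G$.

### Proof of Lemma 1

We work upward through $\mathcal F$. For a member $I$ and a set $H\subseteq I$ of size $\sigma(I)$, consider the tidy assignments of the jobs with windows in $I$ to $I\setminus H$. We compute all values that $I$ and its descendants can contribute to $\Phi_{\rm thin}$. There are polynomially many sets $H$ and values.

If $I$ is thin, enumerate the placement of its jobs on $I^\circ\setminus H$. This determines its own contribution and its tidiness. Remove the jobs so placed.

It remains to choose, for each child $J$, a guest set $H_J\supseteq H\cap J$ and an attainable value. Call the positions of each $H_J\setminus H$ *open*. If $I$ is thick, the positions of $I^\circ\setminus H$ are open too. The remaining jobs owned by $I$ must be perfectly matched to the open positions.

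Represent these choices by paths in a layered graph, with one layer of arcs per position. A node stores the running total and the option chosen for the current child. Each arc is marked open or closed. The graph has polynomial size.

Number the remaining jobs by nondecreasing $b_j$. Let $x,y$ be nodes following positions $t_x\le t_y$. Let $P(i,x,y)$ state that the open positions of some $x$–$y$ path can be perfectly matched to
$$\{j\le i:\ t_x<a_j\le t_y\}.$$
For $i=0$, this asks for a path of closed arcs. If job $i$ is not in the displayed set, then $P(i,x,y)=P(i-1,x,y)$.

Otherwise, fix such a path and choose a matching that serves job $i$ as late as possible, say at $t$. Every other job $j$ in the set with $a_j\le t$ is served before $t$. If not, we could exchange $j$ and $i$, since $b_j\le b_i$.

Thus $P(i,x,y)$ holds exactly when there is an open arc $(x',y')$ at a position $t\in W_i$ such that:

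- no $j<i$ has $a_j=t$;
- both $P(i-1,x,x')$ and $P(i-1,y',y)$ hold.

This recursion takes polynomial time. Applying it at the root with $H=\emptyset$, and backtracking, proves the lemma. ∎

### Proof of Lemma 2

**Scales.** Put $u=\lceil h/\lambda\rceil$. For an integer $\ell$, define
$$m=\lceil\ell/\lambda\rceil,\qquad D(\ell)=3B+6hpB+2hu+2(q+d+2)m,\qquad \ell^+=\lceil qD(\ell)/\lambda\rceil .$$
Starting from 1, iterate $\ell\mapsto\ell^+$ a total of $\lceil1/\lambda\rceil$ times. Let $\ell^*$ be the last value, and take $D=D(\ell^*)$ and $L^*=h\ell^*$. One of the resulting ranges $(\ell,\ell^+]$ contains the sizes of at most $\lambda N$ residual windows. Fix that $\ell$.

Call the intersection of an epoch with some $R_I$ a *trace*. There are at most $hN/L$ traces. Cut each into *chunks* of $m$ consecutive residual positions, the last possibly shorter. The number of chunks is at most
$$N/m+hN/L\le 2N/m\le2\lambda N/\ell. \tag{2}$$

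A job is *local* if its residual window lies in one chunk. The *defect* of a word on a chunk is the number of its local jobs missed by a maximum matching that respects windows and letters.

A *mode* of a subchain assigns nondecreasing epochs to its jobs, such that each residual window meets its assigned epoch. The mode sets $W'_j$ to this intersection. A default mode always exists: use the epoch of the first position of each residual window.

**The linear program.** For each target $w\in\{0,\dots,N\}^d$, we seek a distribution on words for each chunk and a distribution on modes for each subchain. We require that, in expectation:

1. $v_c(G)\le3B+6hpB$ for all $c$ and $G$;
2. the total defect is at most $2\omega$;
3. the internal segments of thick members that lie within one chunk contribute exactly $w$.

These are polynomially many linear constraints.

**Feasibility for an order $O$ without inversions.** Fix a thick $I$. Define $f$ as the identity on $I^\circ$. On each child $J$, let $f$ map the guest positions of $J$ under $O$ bijectively to those under $A$.

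The order $O$ serves every job owned by $I$ in the domain of $f$. The image of $f$ consists of $R_I$ and the guest positions of $I$ under $A$. For $f(t)\in R_I$, let $\chi(f(t))$ be the letter that $O$ places at $t$. We use the following fact.

> (∗) For any interval $G'\subseteq I$, at most $3B$ positions $t\in G'$ in the domain of $f$ have $f(t)\notin G'\cap R_I$.

Indeed, at most $2B$ such positions lie in the children containing the ends of $G'$. The others are mapped to guest positions of $I$.

Give each job the epoch in which $O$ serves it. This fails for $j$ only if $W_j$ meets that epoch in an interval avoiding $R_I$. Since $W_j$ does meet $R_I$, this interval contains an end of the epoch. So $j$ is served in one of at most $2h$ maximal $R_I$-free intervals of $I$. By (∗), at most $6hB$ jobs of $I$ fail. Give their subchains the default mode, which affects at most $6hpB$ jobs.

Any other job with $W'_j\subseteq G$ is served by $O$ in $G^+$. Applying (∗) to $G^+$ gives constraint 1.

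A local job that $O$ serves in $I^\circ\cap R_I$ fits at that position. Every other local job is served by $O$ in a child of $I$, or at a guest position of $I$ under $A$. Over all $I$, there are at most $2\omega$ of these. This gives constraint 2.

Let $w$ be the value in constraint 3. It differs from $\Phi_{\rm thick}(O)$ only through segments that contain a guest position or cross a chunk boundary. By (2),
$$\|w-\Phi_{\rm thick}(O)\|_\infty\le3k\lambda N. \tag{3}$$

We now round a solution of every feasible program.

**Rounding the words.** A word on a chunk has a vector in $[0,m]^{q+d+1}$, recording its letter counts, its defect and its contribution to constraint 3. Process the chunks from left to right, one residual instance after another.

After adding a chunk, replace the distributions processed so far by an extreme point that preserves their expected vector sum and all choices already integral. At most $q+d+1$ of them remain fractional. At the end, round these arbitrarily.

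Once a prefix has been processed, only its fractional chunks can change. Every prefix sum therefore changes by at most $(q+d+1)m$ in each coordinate. Consequently:

- letter counts in any interval change by at most $2(q+d+2)m$;
- the total defect is at most $2\omega+D\le3\lambda N$;
- $\|\Phi_{\rm thick}(\chi)-w\|_\infty\le D+2k\lambda N\le3k\lambda N$.

With (3), this proves the last assertion of the lemma.

**Rounding the modes.** Only jobs whose residual windows meet several epochs have a variable $W'_j$. Each possible $W'_j$ is an initial or a final interval of a trace. For each trace, letter and side, list these job–epoch pairs by increasing length. A whole trace is listed on the initial side only.

In each list, the pairs with $W'_j\subseteq G$ form a prefix. At most $2h$ lists contribute to any $v_c(G)$.

Pass to an extreme point that preserves the total probability of every prefix whose length is a multiple of $u$. There are at most $hN/u\le\lambda N$ such equations, so at most $\lambda N$ subchains remain fractional. Every prefix sum changes by at most $u$.

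Give the jobs of fractional subchains their full residual windows. This cannot increase any $v_c(G)$. We obtain (c), and also $v_c(G)\le D(\ell)$, which gives (a).

**Missed jobs.** By the deficiency form of Hall's theorem, a maximum fitting matching misses $\max\sum_Gv_c(G)$ jobs of letter $c$. The maximum is over families of disjoint intervals of the residual instances.

For each letter, at most $N/\ell^++2hN/L\le3N/\ell^+$ of these intervals are longer than $\ell^+$ or contain an end of a trace. Over all letters they contribute at most $3qD(\ell)N/\ell^+\le3\lambda N$.

In any other interval, each $W'_j$ is a full residual window of size at most $\ell^+$. The contribution of these intervals is at most the number of such jobs missed by the matchings within chunks. These jobs consist of:

- at most $3\lambda N$ local jobs;
- at most $\lambda N$ jobs with window size in $(\ell,\ell^+]$;
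- jobs with window size at most $\ell$ that cross a chunk boundary.

The residual instances are feasible, so the last group has at most $2\ell$ jobs per boundary. By (2), it has at most $4\lambda N$ in all. The total is at most $11\lambda N$, which proves (b). ∎

### Proof of Lemma 3

In this proof $W_j$ denotes the residual window. For $t\in W_j$, let $e(j,t)$ be 0 if $j$ fits at $t$, and 1 otherwise. Compute a minimum-cost perfect matching. By duality and total unimodularity, we also obtain integer prices $y(t)$, with minimum 0, such that its cost equals
$$\sum_j\min_{t\in W_j}\big(y(t)+e(j,t)\big)-\sum_ty(t). \tag{4}$$

Let $\mathcal K$ consist of the maximal intervals of the sets $\{y\ge i\}$, for $i\ge0$. This family is laminar, and its disjoint members are not adjacent. Below, children, own sets and owners refer to $\mathcal K$.

Summing over levels gives
$$\sum_ty(t)-\sum_j\min_{W_j}y\ \ge\ \sum_{K\in\mathcal K}\sigma(K).$$
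If $K$ owns $j$, then $y$ attains its minimum over $W_j$ exactly on $W_j\cap K^\circ$. Let $\beta(K)$ count the jobs owned by $K$ that fit nowhere in $K^\circ$. Then (4) is at most $\sum_Kg(K)$, where
$$g(K)=\beta(K)-\sum_{J\text{ child of }K}\sigma(J).$$

**Two bounds on $g$.** The number of jobs owned by $K$ is $|K^\circ|-\sigma(K)+\sum_J\sigma(J)$. Hence
$$g(K)\le|K^\circ|-\sigma(K). \tag{5}$$

Next, delete from $K$ the positions of $K^\circ$ that have letter $c$. Call the remaining maximal intervals the *$c$-gaps* of $K$. Every job of letter $c$ that is counted by $\beta(K)$, or whose window lies in a child, has $W'_j$ inside a $c$-gap. The positions of letter $c$ in the $c$-gaps are exactly those in the children. Therefore
$$\sum_c\sum_{c\text{-gaps }G}v_c(G)\ \ge\ \beta(K)+\sum_J\big(|J|-\sigma(J)\big)-\sum_J|J|\ =\ g(K). \tag{6}$$

Fix the given fitting matching. For a set $U$ of positions, let $\mu(U)$ count its missed jobs with $W'_j\subseteq U$. Each $v_c(G)$ is at most the number of missed jobs of letter $c$ with $W'_j\subseteq G$. Thus (6) gives $g(K)\le\mu(K)$.

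**Small members.** Call $K$ small if $|K|<S$. As pieces of the first kind, take the maximal small members with $1+\sigma(K)\le\eta|K|$. By (5), the members contained in these pieces contribute at most $M_1$.

By (5) again, every other small member with $g(K)>0$ satisfies
$$|K^\circ|\ge1+\sigma(K)>\eta|K|.$$
If $\mu(K)\le\theta\eta|K|$, then $g(K)\le\theta|K^\circ|$. Such members contribute at most $\theta n$.

The members with $\mu(K)>\theta\eta|K|$ have a union of size at most $\mu/(\theta\eta)$, as the maximal ones are disjoint. By (5), they contribute at most that amount.

**Large members.** For large $K$, let $\kappa(K)$ be its number of large children. Let its *ring* be $K$ minus these children. The rings are disjoint.

A $c$-gap without a large child lies in the ring. For each $c$, at most $\kappa(K)$ other gaps exist. So (6) and (a) give
$$g(K)\le\mu(\text{ring of }K)+qD\,\kappa(K). \tag{7}$$

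There are at most $n/S$ minimal large members. Hence the values $\kappa(K)\ge2$ sum to at most $2n/S$. At most $n/T$ rings have size above $T$.

Call $K$ *narrow* if $\kappa(K)=1$, its ring has size at most $T$, and $g(K)>0$. By (7), the large members that are not narrow contribute at most
$$\mu+qD(2n/S+n/T)\le\mu+3\theta n.$$
By (5), a narrow member has slack below $T$ and contributes at most the size of its ring.

The members with $\kappa=1$ form at most $2n/S$ maximal paths in the tree. Go up each path and mark its first narrow member. Then repeatedly mark the next narrow member whose size exceeds that of the last marked one by at least $T/\eta$.

As pieces of the second kind, take the differences of consecutive marked members that have size at most $S$. They are disjoint, being unions of distinct rings.

It remains to bound the narrow rings outside these pieces. On each path, the first one has size at most $T$, and those above the last mark have total size below $T/\eta$. Each difference of size above $S$ contains narrow rings of total size at most $T/\eta+T$. There are at most $n/S$ such differences. The total is at most
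$$(2T/\eta)(3n/S)\le6\theta n.$$
Adding all contributions gives $M_1+M_2+10\theta n+\mu+\mu/(\theta\eta)$, which proves the lemma. ∎

### Proof of Lemma 4

For an interval $K$ of $R_I$, let its *hull* $\widehat K$ be the union of $K^+$ and all children of $I$ that meet $K^+$. Each hull is laminar with $\mathcal F$, and nested intervals have nested hulls.

A job with residual window in $K$ has its original window in $K^+$. So, under $A$, each guest position of $\widehat K$ is one of the following:

- a guest position of $K$ in the residual instance;
- a guest position of one of the at most two children protruding from $K^+$;
- a guest position of $I$.

The slack of $\widehat K$ thus exceeds the residual slack of $K$ by at most $3B$.

**Making the hulls laminar.** Let the *value* of a piece be its number of positions in $I^\circ$. The values sum to at least $M-\omega$. Discard pieces of value zero.

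Label each child of a thick member *left* or *right*, independently and uniformly. Keep a piece if, for each of its defining intervals $K$, every child protruding from $K^+$ is labelled with the side on which it protrudes.

No child receives conflicting requirements from one piece. For the first kind, it would contain the whole piece, which has positive value. For the second kind, it would contain $K'$, which has more than $B$ residual positions.

Each piece is therefore kept with probability at least $1/16$. By conditional expectations, we find labels keeping value at least $(M-\omega)/16$.

Disjoint defining intervals $K_1,K_2$ are not adjacent, so $K_1^+$ and $K_2^+$ are disjoint. Their hulls can meet only if one child protrudes from them on opposite sides. In that case they are not both kept. Adding the hulls of the kept pieces to $\mathcal F$ therefore gives a laminar family $\mathcal F'$. Its slacks are at most $S+3B$.

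**Weight.** For the first kind, the terms $1+\sigma(K)$ sum to at most $\eta N$. The hulls within each $I$ are disjoint, so the additional guest positions number at most $2\omega$ overall.

For the second kind, there are at most $\eta N/T$ pieces. Each adds two hulls, of weight at most $T+3B\le4T$ each. In both cases the new weight is at most $3\omega+8\eta N$.

**Own sets.** Thin own sets are unchanged, because each hull is a union of children and own positions of a thick member.

Consider a kept piece $K\setminus K'$, taking $K'$ and its hull to be empty for the first kind. A position of this piece in $I^\circ$ lies in $\widehat K\setminus\widehat{K'}$. Its new own set is contained in $I^\circ\cap(\widehat K\setminus\widehat{K'})$. This set contains only positions of the piece and guest positions of $I$, so it has size at most $S+B$. ∎

### Proof of Theorem 2

In round $i$, the slacks are at most $B_i$ and $\omega\le\lambda_iN$. This holds initially. Lemma 4 preserves it, because
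$$3\lambda_i+8\eta_i\le9\eta_i=\lambda_{i+1}.$$
Each refinement adds more than $(\theta N-\omega)/16\ge\theta N/32$ positions to the thin own sets, since $L_{i+1}\ge S_i+B_i$. The algorithm therefore stops by round $r$. All parameters are constants, so it runs in polynomial time.

Consider the last round and an order $O$ without inversions. It is tidy, so Lemma 1 gives an order $A$ with the same $\Phi_{\rm thin}$. Take the proposal that Lemma 2 provides for $O$, and let $\pi$ be the repaired order.

No refinement occurred, and $11\lambda_i=\theta^2\eta_i$. Summing Lemma 3 over the residual instances shows that at most $14\theta N$ jobs do not fit. By (1),
$$\|\Phi(\pi)-\Phi(O)\|_\infty\le2k\omega+6k\lambda_iN+14k\theta N\le\xi N .$$

Call a job *displaced* if it is served outside the own set of its owner. At most $\omega$ jobs are displaced. Let $j$ precede $j'$ in a chain, with neither displaced.

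Suppose that their owners differ. Then one owner $J$ does not contain the other owner, and the other job is served outside $J$. If $J$ owns $j'$, then $b_j\le b_{j'}$ places $j$ to the left of $J$. If $J$ owns $j$, then $a_j\le a_{j'}$ places $j'$ to the right of $J$. In both cases there is no inversion.

If they have the same thin owner, tidiness excludes an inversion. If they have the same thick owner, an inversion requires a job that does not fit or a subchain excepted in (c).

Hence at most $\omega+14\theta N+\lambda_iN\le\xi N$ chains contain inversions. ∎

### Proof of Theorem 1

We obtain an error $O(\varepsilon N\Delta)$, where hidden constants depend only on $Z$. Rescaling $\varepsilon$ then gives the theorem. If $N$ is bounded by a constant, all plans can be enumerated in polynomial time, so we assume that $N$ is large.

**The sequencing instance.** Let $k=\lceil1/\varepsilon\rceil$. Divide the bounding box of all locations into $k\times k$ equal *cells*. The cells of the two ends of a trip determine its time up to $O(\varepsilon\Delta)$.

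Divide the positions into *tiles* of length $k$, leaving fewer than $k$ positions at the end. Form $h=k^3$ epochs of size at most $2N/h$, without splitting tiles.

The *class* of a stack in $\mathcal S_R$ records its cell, its height, its requested tiers, and the cells containing its allowed I/O points. The letter of a retrieval is its stack's class together with its tier. The letter of a storage request is the set of cells containing its allowed I/O points. A *reduced* letter omits the tier.

The retrievals from a stack, taken from the top down, form a chain. Replace each $a_j$ by its maximum over $j$ and the predecessors of $j$. Replace each $b_j$ by its minimum over $j$ and the successors of $j$. No feasible plan is lost, and both endpoints become nondecreasing along chains.

Let $\Phi$ count the tiles of each epoch that carry each word. Apply Theorem 2, and let $\pi$ be the listed order corresponding to the order $O$ of an optimal plan.

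Within each chain, reassign the positions of $\pi$ in increasing order. Monotonicity of the windows keeps the order feasible. Reduced words are unchanged, and in a chain without inversions every job stays in its epoch.

For sufficiently small constant $\xi$, the resulting order $\pi'$ has two properties.

1. Its tile counts by epoch and reduced word differ from those of $O$ by at most $\varepsilon N/k$ in total.
2. Its request counts by epoch and letter differ from those of $O$ by at most $\varepsilon N$ in total.

**Profiles.** Let $\tilde z_s$ be the height of stack $s$ after its retrievals and before any placement. Its *release epoch* is the epoch of its last retrieval, or 0 if it has none. The *profile* of a plan counts:

- tiles, by epoch, reduced word, and the cells of the I/O points and storage destinations;
- relocations, by epoch, origin cell and destination cell;
- stacks, by cell, $\tilde z_s$, release epoch and final height.

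There are constantly many counts, hence polynomially many profiles.

By (A1), each relocation is a round trip from the stack of its retrieval. The first two tables thus determine the travel time up to $O(\varepsilon N\Delta)$. This error includes the first empty trip of each tile.

Pick-ups, and set-downs at I/O points, cost the same in every plan. The remaining cost is
$$\sum_s\Big(\gamma\alpha_{z_s^f}+\sum_{z=\tilde z_s+1}^{z_s^f}t^{(H)}(z)\Big), \tag{8}$$
as also follows from Lemma 1 of Galle et al. (2018). The third table determines (8). Changing one final height by one changes it by at most $2\Delta$.

**Copying the optimal profile.** Match the tiles of $\pi'$, as far as possible, to tiles of the profile with the same epoch and reduced word. Match relocations by epoch and origin cell. Match stacks by cell, $\tilde z_s$ and release epoch.

The numbers of relocations and stacks in these groups are determined by the counts in property 2, with coefficients at most $Z$. So only $O(\varepsilon N)$ requests, relocations and stacks are unmatched on either side.

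Matched requests and relocations inherit their cells. A matched stack inherits the *quota* $z_s^f-\tilde z_s$, and other stacks receive quota zero. Each request uses an allowed I/O point, chosen in its inherited cell if it has one. The reduced letter guarantees that such a point exists.

Now process the placements in time order. Each uses, if possible, one unit of quota on a stack in its inherited cell that was released in an earlier epoch. The number of failures in a cell is at most the largest excess, over epochs $e$, of its placements through epoch $e$ over its quota released before $e$.

In the optimal plan, the placements before epoch $e$ fit within the quota released before $e$. One epoch contains at most $2ZN/h$ placements. Hence the failures in a cell number at most $2ZN/h$ plus the quota lost there through unmatched stacks. Over all $k^2$ cells, this is $O(\varepsilon N)$.

Finally, send the failed and unmatched placements to stacks outside $\mathcal S_R$ that still have room. This is possible by (A3), and the resulting plan is feasible.

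Only $O(\varepsilon N)$ trips depart from the profile. The total quota is at most the number of placements, so only $O(\varepsilon N)$ units remain unused. Both the travel time and (8) are therefore within $O(\varepsilon N\Delta)$ of their values in the optimal plan.

The algorithm performs this construction for every listed order and every candidate profile, and returns the cheapest feasible plan. ∎

### Proof of Proposition 1

We reduce from 3-SAT with $n$ variables. Place stages $0,\dots,m$ side by side. Each stage has $n$ input and $n$ output positions, arranged alternately. The first stage has only outputs, and the last has only inputs.

Join the $i$-th output from the right in stage $t$ to the $i$-th input from the left in stage $t+1$ by a *wire*. Each wire has two jobs whose windows run from one end of the wire to the other. Their letters are $1,2$ if $t$ is even, and $3,4$ otherwise.

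We impose tests on segments of six positions, and let $\varphi_C=1$ when a test assigned to $C$ fails. The first tests require each end of a wire to carry one of that wire's two letters.

If these tests pass, the only positions with those letters in the window of wire $i$ are the ends of wires $1,\dots,i$ between the same stages. By induction on $i$, the two jobs of each wire occupy its two ends, in either order. Each wire thus carries one bit, readable at both ends.

Further tests make each intermediate stage copy its input bits to its outputs. A stage may also exchange two neighbouring bits, or check a clause on three neighbouring bits. Polynomially many stages suffice to bring the variables of every clause together and check it. Therefore $\min\Phi=0$ exactly when the formula is satisfiable.

If this instance has $n_0$ jobs, place $M=n_0^{\lceil1/c\rceil}$ copies side by side. For an unsatisfiable formula, every copy contributes at least 1. So $\min\Phi\ge M\ge(Mn_0)^{1-c}=N^{1-c}$. ∎
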